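\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Pd}{P_{\mathrm d}}
\newcommand{\Pe}{P_{\mathrm e}}
\newcommand{\DD}{\mathrm{PDD}}
\newcommand{\DI}{\mathrm{PDI}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sharp Limits on Private-Data Dependence\\ in Generative Adversarial Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A privatizer that reads the private variable can hide it better than one that sees only the public data. Huang et al.\ observed this gap between private-data dependent (PDD) and private-data independent (PDI) mechanisms on two dataset models. We bound the gap over all models that satisfy a moment condition, by comparing PDD mechanisms of distortion $D$ with PDI mechanisms of distortion $tD$.

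For a binary private variable, any metric distortion and $t\ge 1/2$, PDI mechanisms retain a fraction $1-1/(4t)$ of the error probability of a maximum a posteriori (MAP) adversary, and this constant is exact. At equal distortion, reading the private variable thus raises the error by a factor of at most $4/3$. A binary model simulated by Huang et al.\ attains this factor. For any finite private alphabet, the gap in MAP accuracy is below $1/(2t)$, and the constant $1/2$ is optimal. For the $p$-th power of a metric, its worst-case order is $t^{-1/p}$.

Under squared Euclidean distortion in any dimension, a single PDI mechanism matches a given PDD mechanism to within a factor $1+1/t$ in minimum mean square error, and to within $\log(1+\frac{m-1}{2t})$ nats in mutual information about an $m$-ary variable. The first bound is exact for every $t$. The second is asymptotically exact as $t\to\infty$ with $m$ fixed, and as $m/t\to\infty$ with $t\ge1$.

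\textbf{Keywords-} Generative Adversarial Privacy; Information Theoretic Privacy; Output Perturbation; Error Probability Games; Mutual Information Privacy; Lipschitz Selection
\end{abstract}

\section{Introduction}

A data holder who publishes a public variable $X$ also discloses something about any private variable $Y$ that is correlated with it. Generative adversarial privacy (GAP), introduced by Huang, Kairouz, Chen, Sankar and Rajagopal \cite{huang}, treats this problem as a game. A privatizer perturbs $X$ within a distortion budget, and an adversary infers $Y$ from the release. The outcome depends on what the privatizer may read.

{\bf Private-data dependent privacy.}
A PDD mechanism reads both $X$ and $Y$, so it can push each record in the direction that misleads the adversary about that record. It needs the private value of every record at the time of release.

{\bf Private-data independent privacy.}
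A PDI mechanism reads only $X$. It remains usable when $Y$ is unknown at the time of release, or when records may not be treated differently according to $Y$. On a binary model and a Gaussian mixture model, the PDI mechanisms of \cite{huang} are noticeably weaker than the PDD ones.

{\bf The price of independence.}
Two examples do not show how far this advantage can be improved. It might grow with the dimension of $X$, with the number of private values, or with a better choice of PDD mechanism. We prove that it has universal limits, and we construct models that reach them.

\subsection{Our Contributions}

We give the PDI privatizer $t$ times the budget of the PDD privatizer, and we ask how much privacy it can lose in the worst case over models and budgets. Table~\ref{tab} lists the answers. The bounds hold along the entire privacy-distortion curve. None depends on the dimension of $X$, and the MAP bounds stay bounded as the number $m$ of private values grows.

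\begin{table}[ht]
\centering
\caption{Worst-case loss of PDI mechanisms at distortion $tD$ against PDD mechanisms at distortion $D$, under the moment condition \eqref{moment}}
\label{tab}
\small
\begin{tabular}{llll}
\toprule
Privacy measure & Distortion & Bound for all models & Example\\
\midrule
MAP error, $m=2$ & metric & factor $1-\frac1{4t}$, $t\ge\frac12$ & equality\\[2pt]
MAP accuracy & metric & $\frac1{2t}$ & $\frac1{2t+1}$, for $t\in\mathbb N$, $m\to\infty$\\[2pt]
MAP accuracy & metric$^{\,p}$, $p>1$ & $(2p-1)t^{-1/p}$ & $c_pt^{-1/p}$, for $t\ge1$\\[2pt]
MAP accuracy & squared error & $\frac1{\sqrt{2t}}$ & $\frac1{20\sqrt t}$, for $t\ge1$\\[2pt]
MMSE & squared error & factor $1+\frac1t$ & equality in a limit\\[2pt]
Mutual information & squared error & $\log(1+\frac{m-1}{2t})$ & $(1-o(1))\frac{m-1}{2t}$, as $t\to\infty$\\
\bottomrule
\end{tabular}
\end{table}

The two models of \cite{huang} turn out to be extremal. Their binary model with $(p,q)=(0.5,0.25)$ has the largest MAP gap at equal distortion among all models with binary $Y$ and a metric distortion. Their binary Gaussian mixture has asymptotically the largest mutual information gap among all models with binary $Y$ and squared error.

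We use two methods. The first works on the adversary's side. It turns an optimal adversary against PDI mechanisms into one whose guess varies slowly with the release, and which therefore also withstands PDD mechanisms. The second works on the privatizer's side. It turns any PDD mechanism into an explicit PDI mechanism by repeated resampling.

\subsection{Related Work}

Privacy against inference under a distortion constraint is formulated in \cite{calmon}. The closest work to ours is that of Wang, Basciftci and Ishwar \cite{wang}, who call the two classes full data and output perturbation mechanisms. Under conditions on the privacy measure, they show that the two tradeoffs agree for all distortion measures exactly when the common information of $X$ and $Y$ equals their mutual information. They also compute both tradeoffs for a symmetric model. Jointly Gaussian models are treated in \cite{tripathy}, perfect privacy in \cite{rassouli}, and mutual information as the utility in \cite{zamani}. The follow-up \cite{kairouz} to \cite{huang} compares the two classes experimentally.

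The same distinction appears in algorithmic fairness as awareness versus unawareness. Divol and Gaucher \cite{divol} characterize optimal unaware regression for two groups, and Zhou and Marecek \cite{zhou} design group-blind data repair. For linear concept erasure, both versions have closed forms \cite{belrose}.

These works decide when a gap exists, or study it for particular models and utilities. We know of no published bound on its worst-case size in the setting of Table~\ref{tab}. The standard baseline in $\R^k$ is to add noise $\mathcal N(0,\frac{tD}{k}I)$ to $X$. Bounding the total variation distance between shifted Gaussians then gives a MAP gap of at most $\sqrt{k/(2\pi t)}$, which grows with the dimension.

Our tools have known origins. Stabilizing a minimizer by a uniform perturbation is due to Hannan \cite{hannan} and Kalai and Vempala \cite{kalai}. Averaging gradients to obtain a Lipschitz selection is the idea behind the Steiner point and its functional version \cite{sellke}. Our resampling chain is the data augmentation sampler of Tanner and Wong \cite{tanner}, and its first half-step is used in \cite{wang}. Its distortion bound is Ball's Markov type $2$ inequality, and geometric stopping of a reversible chain also appears in his paper \cite{ball}.

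\subsection{Outline}

Section~\ref{model} defines the tradeoffs. Section~\ref{metric} treats the MAP adversary under metrics and their powers, and Section~\ref{squared} treats squared error and other adversaries. Each of these two sections gives the bounds first and the examples second. Section~\ref{conclusion} lists what remains open. The longer proofs are in the appendices.

\section{Generative Adversarial Privacy Model}
\label{model}

\subsection{Formulation}

The public variable $X$ takes values in a complete separable metric space $(\cX,\rho)$. The distortion is $d=\rho^p$ for some $p\ge1$. The case $p=1$ is a \textit{metric distortion}, and it includes Hamming distortion. The case $p=2$ on a Euclidean space is \textit{squared error}. We assume throughout that
\begin{equation}
\label{moment}
\E\, d(x_0,X)<\infty\quad\text{for some }x_0\in\cX .
\end{equation}
Except in statements about mean square error, $Y$ takes values in $[m]=\{1,\dots,m\}$ with $m\ge2$. Both players know the joint law of $(X,Y)$, and the adversary knows the mechanism.

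A PDD mechanism is any Markov kernel from $(X,Y)$ to $\cX$, and we denote its output by $Z$. A PDI mechanism is any Markov kernel from $X$ to $\cX$, and we denote its output by $\hat X$. Thus $Y\to X\to\hat X$ is a Markov chain. The distortions of these mechanisms are $\E\,d(Z,X)$ and $\E\,d(\hat X,X)$. The budget $D$ and the factor $t$ are always positive.

We write $\Delta$ for the probability simplex in $\R^m$, $e_y$ for its vertices and $u$ for its center. The posterior vector is $\eta(x)=\E[e_Y|X=x]$. Unsubscripted norms are Euclidean, and logarithms are natural.

\subsection{The Tradeoffs under Various Loss Functions}

Given a release $W$ and a loss $\ell$, the best adversary has expected loss
\[
L(Y|W)=\E\,\inf_a\sum_yP(y|W)\,\ell(a,y).
\]

\textbf{Hard Decision Rules.}
The $0$-$1$ loss gives the MAP error probability $\Pe(Y|W)$, and the MAP accuracy is $\Pd=1-\Pe$. For a square-integrable vector $Y$, the squared loss gives the minimum mean square error (MMSE), $\mmse(Y|W)=\E\|Y-\E[Y|W]\|^2$.

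\textbf{Soft Decision Rules.}
The log-loss gives $H(Y|W)=H(Y)-I(Y;W)$.

We write $\Pd^{\DD}(D)$ and $I^{\DD}(D)$ for the infima of accuracy and mutual information over PDD mechanisms of distortion at most $D$. We write $\Pe^{\DD}(D)$ and $\mmse^{\DD}(D)$ for the corresponding suprema. The PDI tradeoffs are defined in the same way.

\subsection{Our Focus}

We seek bounds that vanish as $t\to\infty$, uniformly over models. This requires some assumption on $d$. To see why, let $\cX$ consist of the one- and two-element subsets of $[m]$. Let $X$ be a uniform pair and $Y$ a uniform element of $X$. Put $d(\hat x,x)=0$ if $\hat x\subseteq x$, and $d(\hat x,x)=1$ otherwise.

Releasing $X\setminus\{Y\}$ costs nothing and leaves accuracy $1/(m-1)$. Against a PDI mechanism of distortion $tD$, guessing a uniform element of $\hat X$ succeeds with probability at least $(1-tD)/2$. Since $D$ may be arbitrarily small, no factor $t$ closes this gap. We show next that the triangle inequality is enough to exclude such behavior.

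\section{Metric Distortion Model}
\label{metric}

\subsection{Theoretical Approach for Metric Distortion}

For the three theorems of this section, it suffices to treat finite $\cX$; see Appendix~\ref{appA}. A randomized guessing rule is then a map $h:\cX\to\Delta$. Its accuracy against a PDI mechanism is $\E\ip{\eta(X)}{h(\hat X)}$, which is bilinear in the rule and the mechanism. By the minimax theorem, some $h$ achieves accuracy at least $\Pd^{\DI}(tD)$ against every PDI mechanism of distortion at most $tD$. Linear programming duality then gives a multiplier $\lambda\ge0$ such that
\begin{equation}
\label{dual}
\Pd^{\DI}(tD)=\E\,M_X(\eta(X))-\lambda tD,\qquad
M_x(r)=\min_{z\in\cX}\big[\ip{r}{h(z)}+\lambda d(z,x)\big].
\end{equation}

The rule $h$ may do badly against a PDD mechanism. We therefore replace it by a rule whose coordinates are $t\lambda$-Lipschitz. When $p=1$, a PDD mechanism of distortion $D$ lowers the accuracy of such a rule by at most $\lambda tD$, which is the term already subtracted in \eqref{dual}. It remains to control the cost of this replacement.

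\subsubsection{Binary Private Variable}

\begin{Theorem}
\label{thm1}
Let $Y$ be binary and let $d$ be a metric. For every $D>0$ and $t\ge1/2$,
\[
\Pe^{\DI}(tD)\ \ge\ \Big(1-\frac1{4t}\Big)\Pe^{\DD}(D).
\]
In particular, $\Pd^{\DI}(tD)\le\Pd^{\DD}(D)+\frac1{8t}$, and
\[
\Pe^{\DI}(D)\le\Pe^{\DD}(D)\le\tfrac43\,\Pe^{\DI}(D).
\]
\end{Theorem}

\textit{Proof sketch:} On $\Delta$, the function $M_x$ is a concave function of one variable. The new rule at $x$ is obtained from the slope of a chord of this function, centered at the uniform posterior. The full proof is in Appendix~\ref{appA}.

\subsubsection{General Private Variable}

\begin{Theorem}
\label{thm2}
Let $Y\in[m]$ and let $d$ be a metric. For all $D,t>0$,
\[
\Pd^{\DI}(tD)-\Pd^{\DD}(D)\ \le\ \frac{m-1}{m+1}\cdot\frac1{2t}\ <\ \frac1{2t}.
\]
\end{Theorem}

\begin{Theorem}
\label{thm3}
Let $Y\in[m]$ and let $d=\rho^p$ with $p>1$. For all $D,t>0$,
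\[
\Pd^{\DI}(tD)-\Pd^{\DD}(D)\ \le\ (2p-1)\,t^{-1/p}.
\]
\end{Theorem}

\textit{Proof sketch:} We replace the posterior in \eqref{dual} by a random vector and average $h$ over the resulting minimizers. For Theorem~\ref{thm2} we also randomize the scale of this vector, which yields the optimal constant. Both proofs are in Appendix~\ref{appB}.

\textit{Remark:} Under a metric distortion, a PDI privatizer comes within $\epsilon$ of the best PDD accuracy once its budget is multiplied by $1/(2\epsilon)$. This holds whatever the number of private values and the shape of the space.

\subsection{Illustration of Results}

\begin{Proposition}[Binary data model]
\label{prop1}
Let $t\ge1/2$, $D=1/(4t)$ and $q=1/2-D$. Let $X$ be uniform on $\{0,1\}$ and let $Y=X\oplus N$, where $N$ is an independent Bernoulli$(q)$ variable. Under Hamming distortion,
\[
\Pe^{\DD}(D)=\frac12,\qquad \Pe^{\DI}(tD)=\frac12\Big(1-\frac1{4t}\Big).
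\]
\end{Proposition}

\begin{proof}
Keep $X$ when $X\ne Y$, and flip it with probability $D/(1-q)$ when $X=Y$. The distortion is $D$, and $P(Z=Y|Y=y)=1-q-D=1/2$ for both $y$. Hence $Z$ is independent of the uniform bit $Y$.

For a PDI mechanism, $N$ is independent of $(X,\hat X)$. If $P(\hat X\neq X)\le tD=1/4$, the guess $\hat X$ errs with probability
\[
q+(1-2q)P(\hat X\ne X)\le \tfrac12-\tfrac D2 .
\]
Theorem~\ref{thm1} gives the reverse inequality.
\end{proof}

At $t=1$ we have $q=1/4$, which is one of the two binary datasets simulated in \cite[Section~3.3]{huang}. The gap of $1/8$ in that model therefore cannot be enlarged by any other model with binary $Y$ and a metric distortion.

The next example shows that the constant $1/2$ in Theorem~\ref{thm2} cannot be lowered uniformly in $m$ and $t$.

\begin{Proposition}[Subset model]
\label{prop2}
For all integers $t\ge1$ and $m\ge t+1$, there is a finite model with Hamming distortion in which
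\[
\Pd^{\DI}(t)-\Pd^{\DD}(1)\ \ge\ \frac1{2t+1}-\frac1{m-t}.
\]
\end{Proposition}

\begin{proof}
Put $k=t+1$. Let $\cX$ consist of the subsets of $[m]$ of size $k$ or $k-1$, and let $d$ be the size of the symmetric difference. Let $X$ be a uniform $k$-subset and $Y$ a uniform element of $X$. The release $Z=X\setminus\{Y\}$ has distortion $1$. Given $Z$, the variable $Y$ is uniform on $m-t$ values.

Against a PDI mechanism, guess a uniform element of $\hat X$. Given $(X,\hat X)$ with $|X\cap\hat X|=j$, this succeeds with probability $j/(k|\hat X|)$. The distance $d(\hat X,X)$ equals $2k-1-2j$ if $|\hat X|=k-1$, and $2k-2j$ if $|\hat X|=k$. In both cases, since $0\le j\le k$,
\[
\frac{j}{|\hat X|}\ \ge\ 1-\frac{d(\hat X,X)}{2k-1}.
\]
At distortion $t$, the accuracy is therefore at least $\frac1k\big(1-\frac t{2k-1}\big)=\frac1{2t+1}$.
\end{proof}

Finally, the exponent in Theorem~\ref{thm3} is optimal already on the real line.

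\begin{Proposition}[Binary Gaussian mixture model]
\label{prop3}
Let $d(\hat x,x)=|\hat x-x|^p$ with $p>1$, and let $t\ge1$. There are a binary Gaussian mixture model and a budget $D$ with
\[
\Pd^{\DD}(D)=\tfrac12,\qquad \Pd^{\DI}(tD)\ge\tfrac12+c_p\,t^{-1/p}.
\]
Here $c_p>0$ depends only on $p$, and one may take $c_p=1/20$ for $p\ge2$.
\end{Proposition}

\begin{proof}
Encode $Y$ as a uniform sign $S$, and let $X=\mu S+G$ with $G\sim\mathcal N(0,1)$ independent of $S$. Take $\mu=at^{-1/p}$, with $0<a\le0.4$ chosen below, and take $D=\mu^p$. The release $Z=X-\mu S$ has distortion $D$ and is independent of $S$.

A PDI mechanism of distortion at most $tD$ has $\|X-\hat X\|_{L^p}\le a$. Let the adversary guess $+1$ with probability $(1+\sin\omega\hat X)/2$, where $\omega=2/3$. We have $\E[S|X,\hat X]=\tanh\mu X$, and the sine is $1$-Lipschitz. So the accuracy exceeds $1/2$ by
\[
\tfrac12\E[S\sin\omega\hat X]\ \ge\ \tfrac12e^{-\omega^2/2}\sin\omega\mu-\tfrac\omega2\,\E\big[|\tanh\mu X|\,|X-\hat X|\big].
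\]
Since $\mu\le0.4$, we have $e^{-\omega^2/2}\sin\omega\mu\ge0.79\,\omega\mu$. It remains to make the last expectation at most $0.4\mu$.

For $p\ge2$, take $a=0.4$ and apply the Cauchy--Schwarz inequality with
\[
\E\tanh^2\mu X=\E[S\tanh\mu X]=\E\tanh(\mu^2+\mu G)\le\mu^2 .
\]
For $p<2$, let $p'=p/(p-1)$ and take $a=0.4/(1+\|G\|_{L^{p'}})$. Then apply H\"older's inequality with $|\tanh\mu X|\le\mu(1+|G|)$. In both cases the excess accuracy is at least $0.13\mu=0.13\,a\,t^{-1/p}$.
\end{proof}

\section{Squared Error Model}
\label{squared}

\subsection{Theoretical Approach for Squared Error}

In this section, $d$ is squared error or a metric. Fix a PDD mechanism with output $Z$ and distortion at most $D$. It may leak any amount of information about $Y$. Put $n=t/2$.

\subsubsection{PDI Resampling Mechanism}

Start from $X_0=X$. Given $X_j$, draw $Z_j$ from the law of $Z$ given $X=X_j$. Then draw $X_{j+1}$ from the law of $X$ given $Z=Z_j$. Release $\hat X=X_N$, where $N$ is independent of everything else and
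\[
P(N=j)=\frac1{n+1}\Big(\frac n{n+1}\Big)^j,\qquad j=0,1,2,\dots
\]
The mean of $N$ is $n$. The mechanism is PDI, and it does not depend on the adversary's loss.

In what follows, a bar denotes conditional expectation given $Z$, under the original joint law of $(X,Y,Z)$.

\begin{Lemma}
\label{lem}
The release $\hat X$ has the same law as $X$, and its distortion is at most $tD$. Let $V$ be a square-integrable vector function of $Y$. Put $f(x)=\E[V|\hat X=x]$ and $F=f(X)$. Then every square-integrable vector function $U$ of $X$ satisfies
\begin{equation}
\label{key}
\E\ip{U}{V-F}=n\,\E\ip{U-\bar U}{F-\bar F}.
\end{equation}
\end{Lemma}

\begin{proof}
The transition operator $K$ of the chain preserves the law of $X$. It satisfies
\[
\E\ip{\psi(X)}{K\varphi(X)}=\E\ip{\overline{\psi(X)}}{\overline{\varphi(X)}},
\]
so it is self-adjoint on $L^2(P_X)$ with spectrum in $[0,1]$.

Both $(X_j,Z_j)$ and $(X_{j+1},Z_j)$ have the law of $(X,Z)$. For a metric, the triangle inequality gives $\E\,d(X_j,X_0)\le2jD$. For squared error, let $\iota(x)=x$ and use $1-s^j\le j(1-s)$ on $[0,1]$:
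\[
\E\|X_j-X_0\|^2=2\ip{\iota}{(I-K^j)\iota}_{L^2}\le2j\ip{\iota}{(I-K)\iota}_{L^2}=2j\,\E\|X-\bar X\|^2\le2jD.
\]
Averaging over $N$ bounds the distortion by $2nD=tD$.

Let $f_0(x)=\E[V|X=x]$. By self-adjointness, $f=\sum_jP(N=j)K^jf_0$. Summing this geometric series gives $f_0-f=n(I-K)f$. Pairing this equation with $U$ gives \eqref{key}.
\end{proof}

Note that $f$ is the adversary's posterior mean under the PDI mechanism, but \eqref{key} evaluates it at the original $X$. This is what allows a comparison with $Z$.

\subsubsection{Privacy Guarantees}

\begin{Theorem}
\label{thm4}
Let $d$ be squared error or a metric, and let $t>0$. The resampling mechanism has distortion at most $tD$ and satisfies all of the following.
\begin{itemize}
\item[(a)] If $Y$ is a square-integrable vector, then $\mmse(Y|Z)\le(1+\frac1t)\,\mmse(Y|\hat X)$.
\item[(b)] If $Y\in[m]$, then $I(Y;\hat X)\le I(Y;Z)+\log\big(1+\frac{m-1}{2t}\big)$.
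\item[(c)] If $Y\in[m]$ and all loss vectors $(\ell(a,y))_{y\in[m]}$ lie in one Euclidean ball of radius $R$, then
\[
L(Y|Z)\le L(Y|\hat X)+R\sqrt{\frac{1-1/m}{2t}}.
\]
In particular, $\Pd(Y|\hat X)\le\Pd(Y|Z)+(1-1/m)/\sqrt{2t}$.
\end{itemize}
\end{Theorem}

\begin{proof}[Proof of (a)]
Take $V=Y$ in Lemma~\ref{lem}. Put $A=\E\|Y-F\|^2$ and $B=\E\|F-\bar F\|^2$. Since $\hat X$ has the law of $X$, identity \eqref{key} with $U=F$ gives
\[
\mmse(Y|\hat X)=\E\|Y\|^2-\E\|F\|^2=A+2\,\E\ip{F}{Y-F}=A+tB.
\]
Since $\bar F$ is a function of $Z$,
\[
\mmse(Y|Z)\le\E\|Y-\bar F\|^2\le(\sqrt A+\sqrt B)^2\le\Big(1+\frac1t\Big)(A+tB).\qedhere
\]
\end{proof}

Parts (b) and (c) are proved in Appendix~\ref{appC}. Optimizing over $Z$ gives the same inequalities between the PDD tradeoffs at $D$ and the PDI tradeoffs at $tD$.

\textit{Remark:} The $\alpha$-loss used in \cite{huang} is $\ell(a,y)=\frac\alpha{\alpha-1}(1-a_y^{1-1/\alpha})$ for $a\in\Delta$. For $\alpha\ge2$, part (c) applies with $R=\alpha/(\alpha-1)$, whatever $m$ is.

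\subsection{Illustration of Results}

The next proposition shows that, in the worst case, no PDI mechanism improves on part (a), and none improves on the leading term of part (b) in either of two regimes.

\begin{Proposition}
\label{prop4}
Consider squared error.
\begin{itemize}
\item[(a)] For every $t>0$, there are scalar jointly Gaussian models in which $\mmse^{\DD}(1)/\mmse^{\DI}(t)$ is arbitrarily close to $1+1/t$.
\item[(b)] Fix $m$ and let $t\to\infty$. There are $m$-component Gaussian mixture models in dimension $m-1$ and budgets $D$, both depending on $t$, with
\[
I^{\DI}(tD)-I^{\DD}(D)\ge(1-o(1))\,\frac{m-1}{2t}.
\]
\item[(c)] Let $t\ge1$ and $m/t\to\infty$. There are models with
\[
I^{\DI}(t)-I^{\DD}(1)\ge\log\frac mt-\log\log\frac mt-O(1).
\]
This part also holds for Hamming distortion on $\{0,1\}^m$.
\end{itemize}
\end{Proposition}

The proof is in Appendix~\ref{appD}. For $m=2$, the model in part (b) is the scalar Gaussian mixture of \cite[Section~4]{huang}, with equal priors and equal variances.

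\section{Concluding Remarks}
\label{conclusion}

We have bounded what a privatizer gains from reading the private variable. The bounds are exact for a binary variable against a MAP adversary under metric distortion, and for an MMSE adversary under squared error. They are asymptotically exact for large alphabets against a MAP adversary under metric distortion, and for mutual information under squared error.

Some constants remain open. For a MAP adversary under squared error and $t\ge1$, we only place the worst-case gap between $1/(20\sqrt t)$ and $1/\sqrt{2t}$. Under metric distortion, we do not know the exact gap for a fixed $m\ge3$. Finally, our results concern the game in which the joint law is known. They do not address how many samples are needed to learn these mechanisms.

\appendix

\section{Proof of Theorem~\ref{thm1}}
\label{appA}

\textbf{Reduction to a finite space.}
This step also applies to Theorems~\ref{thm2} and~\ref{thm3}. Let $Z$ be a PDD release of distortion at most $D$, and let $\epsilon>0$. Let $Q$ map each point to its nearest neighbor among the first $J$ points of a dense sequence. By \eqref{moment} and dominated convergence, for large $J$,
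\[
\|\rho(X,Q(X))\|_{L^p}+\|\rho(Z,Q(Z))\|_{L^p}\le\epsilon .
\]
Then $Q(Z)$ is a PDD release for the finite model $(Q(X),Y)$. Its distortion is at most $(D^{1/p}+\epsilon)^p$, and its MAP error is at least $\Pe(Y|Z)$.

The finite case of the theorem gives a release $\hat X$, generated from $Q(X)$ alone, whose error satisfies the claimed lower bound in terms of $\Pe(Y|Z)$. Its distortion from $X$ is at most
\[
D_\epsilon=\big(t^{1/p}(D^{1/p}+\epsilon)+\epsilon\big)^p.
\]
Release $\hat X$ with probability $tD/D_\epsilon$, and release $X$ otherwise. This PDI mechanism has distortion at most $tD$ and MAP error at least $(tD/D_\epsilon)\Pe(Y|\hat X)$. Letting $\epsilon\to0$ and optimizing over $Z$ completes the reduction.

\begin{proof}[Proof of Theorem~\ref{thm1} for finite $\cX$]
Take $h$ and $\lambda$ from \eqref{dual}. Let $S=+1$ if $Y=1$ and $S=-1$ otherwise, and put $s(x)=\E[S|X=x]$. Define
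\[
\varphi_x(s)=\min_z\big[s\,(h_1(z)-\tfrac12)+\lambda\rho(x,z)\big],\qquad s\in\R.
\]
Then \eqref{dual} reads
\begin{equation}
\label{dual2}
\Pe^{\DI}(tD)=\tfrac12-\E\,\varphi_X(s(X))+\lambda tD.
\end{equation}
The function $\varphi_x(s)$ is concave and $\frac12$-Lipschitz in $s$, it vanishes at $s=0$, and it is $\lambda$-Lipschitz in $x$. Put $\delta=1/t$ and
\[
w(x)=\frac{\varphi_x(\delta)-\varphi_x(-\delta)}{2\delta}.
\]
The function $w$ is $t\lambda$-Lipschitz. We claim that
\begin{equation}
\label{chord}
\varphi_x(s)\le s\,w(x)+\delta/8\qquad\text{for all }s.
\end{equation}

The concave function $\varphi_x(s)-sw(x)$ takes equal values at $\pm\delta$, so it attains its maximum in $[-\delta,\delta]$. It vanishes at $0$, and by symmetry it suffices to treat $0<s\le\delta$. Let $a=\varphi_x(s)/s\le\frac12$. Concavity gives $\varphi_x(-\delta)\le-a\delta$. The Lipschitz bound gives $\varphi_x(\delta)\ge as-(\delta-s)/2$. Therefore
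\[
\varphi_x(s)-sw(x)=s\,(a-w(x))\le s\Big(a+\frac12\Big)\frac{\delta-s}{2\delta}\le\frac\delta8,
\]
which proves \eqref{chord}.

Put $\kappa=1-\delta/4>0$, and let $\tilde w$ be $w$ clipped to $[-\kappa/2,\kappa/2]$. It is still $t\lambda$-Lipschitz. It also still satisfies \eqref{chord} for $|s|\le1$. Indeed, if clipping decreases $sw(x)$, then
\[
s\tilde w(x)=\kappa|s|/2\ge|s|/2-\delta/8\ge\varphi_x(s)-\delta/8 .
\]

Now let $Z$ be any PDD release of distortion at most $D$. Let the adversary guess $S=+1$ with probability $\frac12+\tilde w(Z)/\kappa$. Then
\begin{align*}
\kappa\,\Pe(Y|Z)&\le\kappa/2-\E[S\tilde w(Z)]\\
&\le\kappa/2-\E[s(X)\tilde w(X)]+\lambda tD\\
&\le\kappa/2+\delta/8-\E\,\varphi_X(s(X))+\lambda tD .
\end{align*}
Since $\kappa/2+\delta/8=1/2$, the last line equals $\Pe^{\DI}(tD)$ by \eqref{dual2}. The additive form follows from $\Pe^{\DD}\le1/2$.
\end{proof}

\section{Proof of Theorems~\ref{thm2} and~\ref{thm3}}
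\label{appB}

\begin{proof}
Let $\cX$ be finite, and take $h$ and $\lambda$ from \eqref{dual}. Suppose that $v:\cX\to\Delta$ satisfies, for all $x,x',y$ and $r$,
\begin{align}
|v_y(x)-v_y(x')|&\le t\lambda\,d(x',x)+\epsilon_1,\label{sel1}\\
M_x(r)&\le\ip{r}{v(x)}+\epsilon_2.\label{sel2}
\end{align}
Then every PDD release $Z$ of distortion at most $D$ has
\[
\Pd(Y|Z)\ge\E\,v_Y(Z)\ge\E\ip{\eta(X)}{v(X)}-\lambda tD-\epsilon_1\ge\Pd^{\DI}(tD)-\epsilon_1-\epsilon_2 .
\]
So it suffices to construct $v$ with $\epsilon_1+\epsilon_2$ equal to the claimed bound.

For $\xi\in[0,1]^m$ and $\tau\ge0$, define
\[
G_x(\xi,\tau)=\min_z\big[\ip{\xi}{h(z)}+\tau\lambda\,d(z,x)\big].
\]
Let $z^*=z^*(x,\xi,\tau)$ be the first minimizer in a fixed ordering of $\cX$. Since $h$ takes values in $\Delta$ and $z=x$ is allowed,
\begin{equation}
\label{range}
0\le\min_y\xi_y\le G_x(\xi,\tau)\le\ip{\xi}{h(x)}\le1 .
\end{equation}
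Along any line parallel to a coordinate axis, $G_x$ is continuous and piecewise linear. Except at finitely many points of the line, its derivative is $h_y(z^*)$ in the direction $\xi_y$, and $\lambda d(z^*,x)$ in the direction $\tau$.

Let $\xi$ be uniform on $[0,1]^m$. Let $\tau$ be independent of $\xi$, with a law chosen below. Define $v(x)=\E\,h(z^*)\in\Delta$. Integrating over $\xi_y$ gives
\begin{equation}
\label{diff}
v_y(x)=\E\big[G_x(\xi,\tau)|_{\xi_y=1}-G_x(\xi,\tau)|_{\xi_y=0}\big].
\end{equation}
Using $z^*$ as a candidate in the definition of $M_x$ and averaging gives
\begin{equation}
\label{bias}
M_x(r)\le\ip{r}{v(x)}+\E\,\lambda d(z^*,x).
\end{equation}

\noindent\textit{\textbf{Case 1}}: $p=1$.
Let $\tau$ be uniform on $[0,t]$. The function $G_x(\xi,\tau)$ is $\tau\lambda$-Lipschitz in $x$, and $2\,\E\tau=t$. So \eqref{diff} gives \eqref{sel1} with $\epsilon_1=0$. Integrating over $\tau$ and using \eqref{range},
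\[
\E\,\lambda d(z^*,x)=\frac1t\,\E\big[G_x(\xi,t)-G_x(\xi,0)\big]\le\frac1t\Big(\frac12-\frac1{m+1}\Big).
\]
By \eqref{bias}, we may take $\epsilon_2=\frac{m-1}{2(m+1)t}$. This proves Theorem~\ref{thm2}.

\medskip
\noindent\textit{\textbf{Case 2}}: $p>1$.
Fix $\tau=t^{1/p}/2$. The function $G_x^{1/p}$ is the minimum over $z$ of the $\ell_p$ norm of the pair
\[
\big(\ip{\xi}{h(z)}^{1/p},\ (\tau\lambda)^{1/p}\rho(z,x)\big).
\]
It is therefore $(\tau\lambda)^{1/p}$-Lipschitz in $x$. Since $0\le G_x\le1$, the function $G_x$ is $p(\tau\lambda)^{1/p}$-Lipschitz in $x$. Use \eqref{diff} and Young's inequality $pab^{p-1}\le a^p+(p-1)b^p$, with $a^p=t\lambda d(x',x)$ and $b^p=2t^{-1/p}$. This gives
\[
|v_y(x)-v_y(x')|\le2p(\tau\lambda)^{1/p}\rho(x,x')\le t\lambda\,d(x',x)+2(p-1)t^{-1/p}.
\]
By \eqref{range}, we also have $\E\,\lambda d(z^*,x)\le\E\,G_x/\tau\le1/(2\tau)=t^{-1/p}$. Thus $\epsilon_1+\epsilon_2=(2p-1)t^{-1/p}$, which proves Theorem~\ref{thm3}.
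\end{proof}

\section{Proof of Theorem~\ref{thm4}}
\label{appC}

In both parts we apply Lemma~\ref{lem} with $V=e_Y$. Then $F\in\Delta$, and $F$ has the same law as the posterior of $Y$ given $\hat X$.

\begin{proof}[Proof of (b)]
We may assume that all coordinates of $F$ are bounded away from zero. Indeed, replace $Y$ by an independent uniform symbol with probability $\epsilon$. This leaves $X$, $Z$ and $\hat X$ unchanged, and it makes $F_y\ge\epsilon/m$. Both mutual informations converge to their original values as $\epsilon\to0$, by bounded convergence.

Let $J=\ip{\log F-\log\bar F}{F-\bar F}\ge0$ be the symmetrized relative entropy between $F$ and $\bar F$. Any bounded function of $Z$ is orthogonal to $F-\bar F$. So \eqref{key} with $U=\log F$ gives
\begin{equation}
\label{ent}
H(Y|\hat X)=-\E\ip{\log F}{F}=-\E[\log F_Y-nJ].
\end{equation}
We claim that pointwise, for every $y$,
\begin{equation}
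\label{point}
\log F_y-nJ\le\log\Big(\bar F_y+\frac{1-\bar F_y}{4n}\Big).
\end{equation}

Write $a=F_y$ and $b=\bar F_y$. The claim is clear if $a\le b$, so let $a>b$ and put $w=(a-b)/(1-b)$. Merging all symbols other than $y$ cannot increase $J$. Hence
\[
J\ge(a-b)\int_b^a\frac{ds}{s(1-s)}\ge w\log\frac ab .
\]
With $\theta=1-nw$, the left side of \eqref{point} is at most $\log b+\theta\log(a/b)$. If $\theta\le0$, this is at most $\log b$. Otherwise $0<\theta<1$, and concavity of the logarithm bounds it by
\[
\log\big(b+\theta(a-b)\big)=\log\big(b+(1-b)\,w(1-nw)\big).
\]
Since $w(1-nw)\le1/(4n)$, this proves \eqref{point}.

The numbers $\bar F_y+(1-\bar F_y)/(4n)$ are functions of $Z$, and they sum to $C=1+\frac{m-1}{2t}$. Dividing them by $C$ gives a soft decision rule based on $Z$, whose expected log-loss is at least $H(Y|Z)$. Combining this with \eqref{ent} and \eqref{point} yields $H(Y|\hat X)\ge H(Y|Z)-\log C$.
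\end{proof}

\begin{proof}[Proof of (c)]
Let $\mathcal A$ be the closed convex hull of the loss vectors, and let $c$ be the center of the ball. For any release $W$,
\[
L(Y|W)=\E\min_{b\in\mathcal A}\ip{b}{\E[e_Y|W]}.
\]
Fix $\kappa>0$, and let $B$ be the Euclidean projection of $c-F/\kappa$ onto $\mathcal A$. For every $b\in\mathcal A$, the projection inequality gives
\[
\ip{F}{B-b}\le\kappa\ip{B-c}{b-B}\le\kappa\big(R\|B-c\|-\|B-c\|^2\big)\le\kappa R^2/4 .
\]
Hence $L(Y|\hat X)\ge\E\ip BF-\kappa R^2/4$.

Let $(F',B')$ be a copy of $(F,B)$ that is conditionally independent of it given $Z$. Projections are firmly nonexpansive, so $\ip{B-B'}{F-F'}\le-\kappa\|B-B'\|^2$. Put $\sigma^2=\E\|B-\bar B\|^2$. Taking expectations gives $\E\ip{B-\bar B}{F-\bar F}\le-\kappa\sigma^2$. Identity \eqref{key} with $U=B$ now gives
\[
\E\ip BF\ge\E B_Y+n\kappa\sigma^2 .
\]
The vector $\bar B$ lies in $\mathcal A$ and is a function of $Z$. Also $\E[B-\bar B]=0$ and $\|e_Y-u\|^2=1-1/m$. Therefore
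\[
\E B_Y=\E\bar B_Y+\E\ip{B-\bar B}{e_Y-u}\ge L(Y|Z)-\sigma\sqrt{1-1/m}.
\]
Combining these bounds and maximizing over $\sigma$,
\[
L(Y|Z)-L(Y|\hat X)\le\frac{\kappa R^2}4+\frac{1-1/m}{4n\kappa}.
\]
The infimum over $\kappa$ is the stated bound. For the $0$-$1$ loss, the loss vectors are $\mathbf 1-e_a$, which lie at distance $\sqrt{1-1/m}$ from $\mathbf 1-u$.
\end{proof}

\section{Proof of Proposition~\ref{prop4}}
\label{appD}

\begin{proof}[Proof of (a)]
Let $X\sim\mathcal N(0,\sigma^2)$ and $G\sim\mathcal N(0,1)$ be independent, and let $Y=X+tG$. The PDD release $Z=X-(Y-X)/t=X-G$ has distortion $1$. Since $Y=Z+(t+1)G$,
\[
\mmse(Y|Z)=(t+1)^2\frac{\sigma^2}{\sigma^2+1}.
\]
For a PDI mechanism of distortion at most $t$, the variable $G$ is independent of $(X,\hat X)$. So $\mmse(Y|\hat X)\le\E(Y-\hat X)^2\le t^2+t$. The resulting lower bound on the ratio tends to $1+1/t$ as $\sigma\to\infty$, and Theorem~\ref{thm4}(a) bounds the ratio from above.
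\end{proof}

\begin{proof}[Proof of (b)]
Let $\cX=\{x\in\R^m:\sum_yx_y=0\}$, and let $G$ be a standard Gaussian vector in $\cX$. Let $Y$ be uniform and independent of $G$. Put $V=e_Y-u$, so that $\|V\|^2=c:=1-1/m$. Define
\[
\mu=t^{-1/4},\qquad\delta=mt^{-3/4},\qquad X=\mu V+G,\qquad Z=X-\delta V,\qquad D=c\delta^2 .
\]
The release $Z$ has distortion $D$, and $\delta/\mu\to0$.

We use the I-MMSE formula \cite{guo}. For a square-integrable vector $V$ and an independent standard Gaussian vector $G$, it states that
\[
\frac{d}{ds}I(V;\sqrt sV+G)=\frac12\,\mmse(V|\sqrt sV+G).
\]
As $s\to0$, the posterior of $Y$ tends to the uniform law, so this MMSE tends to $c$. Integrating from $(\mu-\delta)^2$ to $\mu^2$ gives
\begin{equation}
\label{gainDD}
I(Y;X)-I(Y;Z)=(1+o(1))\,c\mu\delta=(1+o(1))\frac{m-1}t .
\end{equation}

Now let $\hat X$ be any PDI release of distortion at most $tD$. Let $\tilde X$ be its projection onto the centered ball of radius $r=t^{1/8}$. Using $\eta(\tilde X)$ as a soft decision rule, and the Markov chain $Y\to X\to\hat X$, we get
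\[
I(Y;X)-I(Y;\hat X)\le\E\,\mathrm{KL}\big(\eta(X)\,\|\,\eta(\tilde X)\big).
\]
Here $\eta(x)=\nabla A(\mu x)$ with $A(\theta)=\log\sum_ye^{\theta_y}$. The relative entropy equals
\[
A(\mu\tilde X)-A(\mu X)-\ip{\nabla A(\mu X)}{\mu(\tilde X-X)}.
\]
The Hessian of $A$ at $\mu x$ is at most $\max_y\eta_y(x)$ times the identity. This maximum is at most $1$ everywhere, and at most $e^{2\mu r}/m$ on the ball.

If $\|X\|\le r$, then $\|X-\tilde X\|\le\|X-\hat X\|$. Otherwise $\|X-\tilde X\|\le2\|X\|$. Taylor's theorem therefore gives
\begin{equation}
\label{gainDI}
I(Y;X)-I(Y;\hat X)\le\frac{e^{2\mu r}\mu^2\,tD}{2m}+2\mu^2\,\E\big[\|X\|^2\mathbf 1\{\|X\|>r\}\big]=(1+o(1))\frac{m-1}{2t}.
\end{equation}
The last step uses $\mu r\to0$, the identity $\mu^2tD=cm^2/t$, and the Gaussian tail of $X$. This bound is uniform over PDI mechanisms. Subtracting \eqref{gainDI} from \eqref{gainDD} proves the claim.
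\end{proof}

\begin{proof}[Proof of (c)]
Put $\Lambda=\log(m/t)$ and $k=\lceil t\Lambda\rceil$. For large $m/t$ we have $t\le k\le m/2$. Identify subsets of $[m]$ with their indicator vectors, on which squared error and Hamming distance agree. Let $X$ be a uniform $k$-subset and $Y$ a uniform element of $X$. The release $Z=X\setminus\{Y\}$ has distortion $1$, and $H(Y|Z)=\log(m-k+1)$.

Let $\hat X$ be a PDI release of distortion at most $t$, and let $T$ be a $k$-subset nearest to $\hat X$. Then $\|X-T\|\le2\|X-\hat X\|$, so
\[
P(Y\notin T)=\frac{\E|X\setminus T|}k=\frac{\E\|X-T\|^2}{2k}\le\frac2\Lambda .
\]
Conditioning on whether $Y\in T$ gives
\[
H(Y|\hat X)\le\log2+\log k+\frac2\Lambda\log\frac mk\le\log k+3 .
\]
Hence $I(Y;\hat X)-I(Y;Z)\ge\log(m/k-1)-3=\Lambda-\log\Lambda-O(1)$.
\end{proof}

\end{document}
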